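# HUBER ADDITIVE FORECASTING WITHOUT MIXING: THE OPTIMAL TRADE-OFF BETWEEN ACCURACY AND CONFIDENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sparse additive models are a standard tool for forecasting from many inputs. Wang et al. (2022) state a squared error bound of order $T^{-1/2}\log(1/\delta)$ for a Huber additive estimator on stationary data without mixing. We show that no estimator has this guarantee in general, and we determine the guarantee that is attainable. Up to constant factors, we find the number of observations needed to forecast a stationary series with accuracy $\epsilon$ and confidence $1-\delta$, when the innovations have only a moment of order $1+c$. The answer is sharp jointly in accuracy, confidence, sparsity, dimension and radius, and it has a phase transition in $\delta$. One forecaster attains it without knowing any of these quantities or the smoothness. At fixed confidence, with i.i.d. innovations of finite variance, it improves $T^{-1/2}$ to $T^{-2d/(2d+1)}$ for components of smoothness $d$. The same analysis gives a bound for non-stationary series.

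## 1 INTRODUCTION

Additive models (Stone, 1985) allow nonlinear effects while avoiding the curse of dimensionality. For independent data with Gaussian noise, the optimal squared error with $s$ active components of smoothness $d$ among $p$ is of order $s\log(p/s)/T+sT^{-2d/(2d+1)}$ (Raskutti et al., 2012). Time series add two difficulties: the innovations may be heavy-tailed, and the dependence may decay slowly or not at all.

Wang et al. (2022) address both with the sparse Huber additive model (SpHAM). Their Theorem 1 asserts a rate of at best $T^{-1/2}\log(1/\delta)$ for every stationary process, measured in the $L_2$ norm of the marginal input law. In that norm, stationarity does not even allow consistency (Proposition 1). A meaningful target is the error at the next input given the observed past, as in Kuznetsov & Mohri (2015). We determine the sample complexity for this target. Our contributions are as follows.

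- *Algorithm and upper bound.* We construct a forecaster from Huber scores at all scales and bound its sample size for every stationary process (Theorem 1). Neither mixing nor ergodicity is required, and the coordinates may be arbitrarily dependent.
- *Matching lower bound.* Theorem 2 matches Theorem 1 with no logarithmic gap. For example, take a fixed ball of a bounded additive kernel and innovations of finite variance. Markov's inequality, applied to a mean squared error of order $T^{-1/2}$, asks for $\epsilon^{-4}\delta^{-2}$ observations. The correct order is $\epsilon^{-4}\delta^{-1}\log(1/\delta)$.
- *The cost of heavy tails.* For i.i.d. innovations, infinite variance only adds the cost of estimating one mean. For martingale differences, it multiplies the whole complexity of the model by $\epsilon^{-(1-c)/c}$.
- *Non-stationary series.* Theorem 3 gives a valid bound in the marginal norm, with logarithmic dependence on $1/\delta$ and an explicit discrepancy.

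**Related works**: Recent rates for robust nonparametric regression concern independent data. Feng & Wu (2025) and Ding et al. (2025) allow infinite variance, Li & Neykov (2026) characterize the minimax expected risk under finite variance, and Ben-Hamou & Guyader (2023) study deviation probabilities. Brock & Nagler (2026) obtain fast rates for non-stationary data under mixing. Without mixing, Han et al. (2021) find the optimal expected risk of predicting a finite Markov chain, and Moulin et al. (2025) bound the expected cumulative regret against finitely many experts under finite variance. We know of no earlier result that identifies the dependence on $\delta$ for forecasting without mixing, even for one kernel and Gaussian noise. Table 1 compares the settings.

Several of our tools are borrowed. Choosing a forecast so that a mixture of bets is a supermartingale is defensive forecasting (Vovk et al., 2005). Mixing over learning rates follows Koolen & van Erven (2015), and the exponential inequality for truncated scores follows Catoni (2012). Sparse Gaussian process priors appear in Suzuki (2012), log-determinant bounds in Seeger et al. (2008), and Gaussian margin arguments in Langford & Shawe-Taylor (2002). Averaging over windows is taken from Han et al. (2021). Correcting the intercept of a fixed-scale Huber fit appears in Wang et al. (2021). Our intercept estimator and its lower bound follow Devroye et al. (2016). The new steps are an oracle inequality for an insensitive loss that holds at all scales under infinite variance, its tuning to the confidence level, and the matching constructions.

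Table 1: Settings of related results

| | Dependence | Responses | Guarantee |
|---|---|---|---|
| Ding et al. (2025) | Independent | Infinite variance | Upper bounds |
| Li & Neykov (2026) | Independent | Finite variance | Optimal in expectation |
| Brock & Nagler (2026) | Mixing | Bounded | High probability |
| Han et al. (2021) | Stationary Markov | Finite alphabet | Optimal in expectation |
| This paper | Any stationary | Infinite variance | Optimal in $\epsilon$ and $\delta$ |

Section 2 fixes the model, Section 3 presents the method and the theorems, and Section 4 concludes. The theorems are proved in Appendices B–D.

## 2 PRELIMINARY

Let $Z^t=(X^t,Y^t)$, $t\ge1$, where $X^t$ takes values in a product $\mathcal X_1\times\dots\times\mathcal X_p$ of Borel subsets of $\mathbb R$ and
$$Y^t=f^*(X^t)+\xi^t. \tag{1}$$
The input may contain lagged responses. Write $\mathbb E_t$ for expectation given $(Z^1,\dots,Z^{t-1},X^t)$. Stationarity means strict stationarity of $\{Z^t\}$, and $\rho$ then denotes the law of $X^t$.

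**Assumption 1.** *For some $c\in(0,1]$ and all $t$, almost surely, $|f^*(X^t)|\le1$, $\mathbb E_t\xi^t=0$ and $\mathbb E_t|\xi^t|^{1+c}\le1$.*

We distinguish two cases. In **Case M** (martingale differences), nothing more is assumed. In **Case I** (i.i.d. innovations), the $\xi^t$ also have a common law, and $\xi^t$ is independent of $(Z^1,\dots,Z^{t-1},X^t)$. Set
$$(\sigma,q)=\begin{cases}(5,2)&\text{in Case I},\\(\infty,1+c)&\text{in Case M},\end{cases}\qquad \gamma=\frac q{q-1}=\begin{cases}2&\text{in Case I},\\(1+c)/c&\text{in Case M}.\end{cases}$$

Each $\mathcal X_j$ carries a continuous positive semi-definite kernel $K_j$ with $K_j(x,x)\le1$. For $S\subset\{1,\dots,p\}$, let $(\mathcal H_S,\|\cdot\|_S)$ be the reproducing kernel Hilbert space (RKHS) of $K_S(x,x')=\sum_{j\in S}K_j(x_j,x_j')$. We use
$$\psi_a(u)=\max\{-a,\min\{u,a\}\},\qquad \ell_a(u)=(|u|-a)_+^2,\qquad \|h\|_T^2=\frac1T\sum_{t=1}^Th(X^t)^2 .$$
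Thus $\psi_a$ is the Huber score, $\psi_\infty$ is the identity, and $\ell_a$ is a convex loss that ignores errors below $a$.

We first explain why the marginal norm has to be replaced.

**Proposition 1.** *There are two stationary models (1), with bounded responses, i.i.d. innovations and $f^*$ in the RKHS of one Mercer kernel on $[0,1]$, such that for every $T$ and every estimator, $\mathbb P(\|\hat f-f^*\|^2_{L_2(\rho)}\ge1/2)\ge1/4$ in at least one of them.*

*Proof.* Take $p=1$, $K_1(x,x')=(1+xx')/2$ and $f^*(x)=\pm x$. Let $X^t=X^1$ for all $t$, with $X^1$ uniform on $\{0,1\}$, and let the innovations be independent and uniform on $[-1,1]$. Given $X^1=0$, the data have the same law for both signs. The two functions are at squared distance $2$, so every estimate is at squared distance at least $1/2$ from one of them. ∎

These models satisfy the hypotheses of Theorem 1 of Wang et al. (2022), so that theorem does not hold as stated. Their Lemma 3 uses an unconditional expectation, whereas the inequality of Kuznetsov & Mohri concerns conditional ones.

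**Definition 1.** *The forecast error of a function $\hat f$ computed from $Z^1,\dots,Z^T$ is*
$$\mathcal E(\hat f)=\Big(\mathbb E\big[(\hat f(X^{T+1})-f^*(X^{T+1}))^2\,\big|\,Z^1,\dots,Z^T\big]\Big)^{1/2}.$$

For i.i.d. data this equals $\|\hat f-f^*\|_{L_2(\rho)}$. For an autoregression it is the absolute error in the next conditional mean.

## 3 METHOD

### 3.1 MULTISCALE HUBER ADDITIVE FORECASTER

An *expert* is a tuple $\theta=(a,\tau,S,G)$. Under the prior $\pi$, its first three entries are independent:

- the scale is $a=2^{-k}$ with probability $2^{-k}$, for $k\ge1$;
- the amplitude is $\tau=2^l$ with probability $2^{-|l|}/3$, for $l\in\mathbb Z$;
- the support $S\neq\emptyset$ has probability proportional to $2^{-|S|}\binom p{|S|}^{-1}$.

Given these, $G$ is a centered Gaussian process with covariance $\tau^2(1+K_S)$. We realize it as a Gaussian series in an orthonormal basis of the RKHS, set to zero where the series diverges. This makes it jointly measurable.

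At input $x$, the expert places the following bet against a forecast $y\in[-2,2]$:
$$B_\theta(x,y)=\eta_a\{\Delta-\psi_a(\Delta)\},\qquad \Delta=\psi_2(G(x))-y,\qquad \eta_a=300^{1-\gamma}a^{\gamma-2}.$$
It abstains when the forecast is within $a$ of its own clipped prediction.

**Step A: online weights.** Start from $W_0\equiv1$. At time $t$, let $\hat y_t$ be the smallest $y\in[-2,2]$ with
$$\int W_{t-1}(\theta)B_\theta(X^t,y)\,\pi(d\theta)=0. \tag{2}$$
Put $B_t=B_\theta(X^t,\hat y_t)$ and $\chi_t=\psi_\sigma(Y^t-\hat y_t)$, and update
$$W_t=W_{t-1}\exp\{\psi_1(B_t\chi_t)-2|5B_t|^q\}.$$
The integrand in (2) is bounded. The integral is continuous and non-increasing in $y$, nonnegative at $-2$ and nonpositive at $2$. Hence $\hat y_t=F(Z^1,\dots,Z^{t-1};X^t)$ for a measurable map $F$.

**Step B: averaging over windows.** Set
$$\bar f(x)=\frac1T\sum_{k=0}^{T-1}F(Z^{T-k+1},\dots,Z^T;x),$$
where the window is empty for $k=0$.

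**Step C: removing the offset.** In Case M, set $\hat b=0$. In Case I, define
$$\sigma_k=(T/k)^{\frac1{1+c}},\qquad w_k=5(k/T)^{\frac c{1+c}},\qquad M_k=\frac1T\sum_{t=1}^T\psi_{\sigma_k}(\hat y_t-Y^t).$$
Starting from $0$, project successively onto $[M_k-w_k,M_k+w_k]$ for $k=1,\dots,T$, and call the result $\hat b$. The output is
$$\hat f=\bar f-\hat b. \tag{3}$$

### 3.2 THEORY ANALYSIS

Throughout, $1\le s\le p$, $R\ge1$, $A\ge1$, $r\in(0,1/2]$ and $\alpha\in(0,1]$. Constants $C$, and those implied by $\lesssim$ and $\gtrsim$, depend only on $c,r,\alpha,A$.

#### 3.2.1 Forecast error for stationary time series

**Assumption 2.** *For each $j$, the ordered eigenvalues of the integral operator $L_j$ of $K_j$ under the law of $X^t_j$ satisfy $\zeta_i^j\le Ai^{-1/\alpha}$.*

The eigenvalues sum to at most one, so this always holds with $\alpha=A=1$. Sobolev smoothness $d$ corresponds to $\alpha=1/(2d)$.

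**Assumption 3.** *There is a set $S$ of size $s$ such that, for every $\lambda\in(0,1]$, some $h\in\mathcal H_S$ satisfies*
$$\|h-f^*\|^2_{L_2(\rho)}+\lambda\|h\|_S^2\le R^2\lambda^{2r}.$$

**Remark 1.** Wang et al. (2022) assume $f^*=\sum_{j\in S}L_j^rg_j$, with $s=p$ allowed. This implies Assumption 3 whenever $R^2\ge s^{1-2r}\sum_j\|g_j\|_{L_2}^2$. Indeed, expansion in eigenfunctions shows that the ridge approximation $h_j$ of $L_j^rg_j$ at level $\lambda/s$ satisfies $\|h_j-L_j^rg_j\|_{L_2}^2+(\lambda/s)\|h_j\|_{K_j}^2\le(\lambda/s)^{2r}\|g_j\|_{L_2}^2$. Sum over $j$, multiply by $s$ and apply Cauchy–Schwarz. The bounded responses of that paper allow $c=1$ after rescaling.

Our main results identify the following quantity as the sample complexity:
$$\boxed{\ \mathsf T(\epsilon,\delta)=\frac{s}{\epsilon^{\gamma}}\left\{\frac{\log(ep/s)}{\delta}+\frac1\zeta\log\Big(1+\frac{\zeta^{1-\alpha}}{\delta}\Big)\right\}+\frac{\log(1/\delta)}{\epsilon^{(1+c)/c}},\qquad \zeta=\Big(\frac{\delta\epsilon^2}{R^2}\Big)^{\frac1{2r}}.\ } \tag{4}$$

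**Theorem 1.** *Let $\{Z^t\}$ be stationary and satisfy Assumptions 1–3, in Case I or Case M. For all $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$ with $T\ge C\,\mathsf T(\epsilon,\delta)$, the forecaster (3) satisfies*
$$\mathbb P\big(\mathcal E(\hat f)>\epsilon\big)\le\delta\qquad\text{and}\qquad\mathbb P\big(|\hat f(X^{T+1})-f^*(X^{T+1})|>\epsilon\big)\le\delta .$$
*The forecaster does not depend on $\epsilon,\delta,s,R,r,\alpha$ or $A$.*

**Theorem 2.** *There is one continuous kernel on $\mathbb R$, used for all coordinates, with the following property in each of Cases I and M. Let $0<\delta\le1/64$, $0<\epsilon\le\frac1{12}\min\{1,R/\sqrt s\}$ and $1\le T\le\mathsf T(\epsilon,\delta)/C$. For every estimator $\hat f$, possibly randomized, there is a stationary process satisfying Assumptions 1–3 for which both probabilities in Theorem 1 exceed $\delta$.*

**Corollary 1.** *Under the assumptions of Theorem 1, for every $T\ge1$ and $\delta\in(0,1/2]$, with probability at least $1-\delta$,*
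$$\mathcal E(\hat f)^2\lesssim\Big(\frac{s\log(ep/s)}{\delta T}\Big)^{\frac2\gamma}+\min\left\{\Big(\frac{sR^{\alpha/r}}{\delta^{1+\alpha/(2r)}T}\Big)^{\frac{2r}{\gamma r+\alpha}},\Big(\frac{sR^{1/r}\log(1/\delta)}{\delta^{1/(2r)}T}\Big)^{\frac{2r}{\gamma r+1}}\right\}+\Big(\frac{\log(1/\delta)}T\Big)^{\frac{2c}{1+c}}.$$

*Proof.* In (4), bound $\log(1+\zeta^{1-\alpha}/\delta)$ by $\zeta^{1-\alpha}/\delta$ or by $\log(1+1/\delta)$, and solve for $\epsilon$. If the solution exceeds one, use $\mathcal E(\hat f)\le9$, which follows from $|\bar f|\le2$ and $|\hat b|\le6$. ∎

**Remark 2 (rate in $T$).** Fix $\delta$ and take Case I with $r=1/2$, $\alpha=1/(2d)$ and $R^2=s$. Then
$$\mathcal E(\hat f)^2\lesssim \frac{s\log(ep/s)}T+sT^{-\frac{2d}{2d+1}}+T^{-\frac{2c}{1+c}}.$$
For $c\ge d/(d+1)$, this is the rate known for independent Gaussian data. Wang et al. (2022) attribute their slower rate to the absence of mixing. At fixed confidence, no such loss is necessary.

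**Remark 3 (rate in $\delta$).** With no eigenvalue assumption ($\alpha=1$) and $r=1/2$, the optimal squared error in Case I, within the range of Theorem 2, is of order
$$\frac{s\log(ep/s)}{\delta T}+R\sqrt{\frac{s\log(1/\delta)}{\delta T}}+\Big(\frac{\log(1/\delta)}T\Big)^{\frac{2c}{1+c}} .$$
For $\alpha<1$, the middle term of (4) changes form at $\delta=\zeta^{1-\alpha}$. When $\delta\ge\zeta^{1-\alpha}$, it is of order $s\epsilon^{-\gamma}\zeta^{-\alpha}/\delta$ and is governed by the eigenvalue decay. When $\delta<\zeta^{1-\alpha}$, the decay enters only through a logarithm.

#### 3.2.2 Function approximation for non-stationary time series

Now let $Y^t=f_t^*(X^t)+\xi^t$, with arbitrary inputs. Let $\rho^{T+1}$ be the marginal law of $X^{T+1}$, and define
$$\mathcal B=\bigcup_{|S|=s}\{h\in\mathcal H_S:\|h\|_S\le R\},\qquad \tilde f\in\arg\min_{h\in\mathcal B}\sum_{t=1}^T\big(h(X^t)-\hat y_t+\hat b\big)^2,$$
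$$\operatorname{disc}=\sup_{g,h\in\mathcal B}\big\{\|g-h\|^2_{L_2(\rho^{T+1})}-2\|g-h\|_T^2\big\},\qquad\Gamma_S(\lambda)=\log\det\Big(I+\frac{(1+K_S(X^t,X^u))_{t,u\le T}}{T\lambda}\Big).$$

**Theorem 3.** *Let Assumption 1 hold with $f_t^*$ in place of $f^*$, and let $\delta\in(0,1/2]$. With probability at least $1-\delta$, for all $|S|=s$, all $f\in\mathcal H_S$ with $\|f\|_S\le R$, and all $\lambda>0$,*
$$\|\tilde f-f\|^2_{L_2(\rho^{T+1})}\le\operatorname{disc}+C\left\{\frac1T\sum_{t=1}^T(f-f_t^*)^2(X^t)+R^2\lambda+\Big(\frac JT\Big)^{\frac2\gamma}+\Big(\frac{\log(1/\delta)}T\Big)^{\frac{2c}{1+c}}\right\},$$
*where $J=\Gamma_S(\lambda)+s\log(ep/s)+\log(RT/\delta)$.*

If $f^*_{T+1}\in\mathcal B$, one may take $f=f^*_{T+1}$, and the sum then measures the drift. We always have $\Gamma_S(\lambda)\le2s/\lambda$. So in Case I, with no drift, $c\ge1/3$ and fixed $s,p,R$, the choice $\lambda=T^{-1/2}$ gives $\operatorname{disc}+O(T^{-1/2}\log(1/\delta))$. Proposition 1 shows that the discrepancy cannot be dropped, even under stationarity.

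## 4 CONCLUSION

Formula (4) is the sample complexity of sparse additive forecasting over all stationary processes, under two models of heavy-tailed innovations. Our forecaster differs from SpHAM. It uses the noise model, its scale and the exponent $c$, and we do not claim that it can be computed efficiently. The lower bound is a worst case over admissible kernels, so a particular kernel may allow a better dependence on $\delta$.

## A PROOF SKETCH

Two supermartingales bound the insensitive loss of Step A by that of any distribution over experts (Proposition 2). We choose a Gaussian distribution adapted to the observed inputs (Proposition 3). Its fluctuations have small average variance and rarely exceed the scale $a$. Using both facts together produces the middle term of (4) (Proposition 4). Stationarity transfers the bound to time $T+1$, and Lemma 3 removes the offset.

For Theorem 2, the inputs run through a cycle, and the signal is hidden on a fraction of order $\delta$ of its points.

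## B PROOF OF THEOREM 1

Only Section B.3 and the final argument use stationarity or Assumptions 2–3. Elsewhere we write $\mu_t=f^*(X^t)$, or $\mu_t=f^*_t(X^t)$ in the setting of Theorem 3.

**Lemma 1.** *There is a constant $b\in[-1,1]$, equal to zero in Case M, such that, with $m_t=\mu_t+b$,*
$$\mathbb E_t\chi_t=\kappa_t(m_t-\hat y_t)\ \text{ for some }\kappa_t\in[1/2,1],\qquad\mathbb E_t|\chi_t|^q\le5^q.$$

*Proof.* Note that $|\mu_t-\hat y_t|\le3$. In Case M, take $\kappa_t=1$ and apply Minkowski's inequality.

In Case I, $|\chi_t|\le5$ and $\mathbb E_t\chi_t=\Psi(\mu_t-\hat y_t)$, where $\Psi(u)=\mathbb E\psi_5(\xi^1+u)$. The function $\Psi$ is Lipschitz. Since $\mathbb E|\xi^1|\le1$, its derivative $\mathbb P(|\xi^1+u|<5)$ lies in $[1/2,1]$ for almost every $u\in[-3,3]$. The positive and negative parts of $\xi^1$ each have mean at most $1/2$, so $|\Psi(0)|\le1/2$. Hence $\Psi$ has a zero $-b\in[-1,1]$, and the claim follows. ∎

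We also use the inequality
$$e^{\psi_1(u)}\le1+u+|u|^\nu\qquad(u\in\mathbb R,\ 1<\nu\le2). \tag{5}$$
For $|u|\le1$ it follows from $e^u\le1+u+u^2$. The right side is at least $3$ for $u>1$, and at least $1$ for $u<-1$.

### B.1 SAMPLE ERROR

**Proposition 2.** *There is a random variable $\Xi>0$, with $\log\Xi$ bounded and $\mathbb E\Xi\le1$, for which the following holds almost surely. For every scale $a$ and every distribution $Q\ll\pi$ carried by experts of scale $a$,*
$$\sum_{t=1}^T\ell_{2a}(\hat y_t-m_t)\le34\sum_{t=1}^T\int\ell_{a/4}(G(X^t)-m_t)\,dQ+\frac{32}{\eta_a}\{\mathrm{KL}(Q\|\pi)+\log\Xi\}.$$

*Proof.* Put $v_t=B_t\mathbb E_t\chi_t$ and $o_t=|5B_t|^q$. We have $|v_t|\le16\eta_a\le1/2$. By (5) and Lemma 1,
$$\mathbb E_te^{\pm\psi_1(B_t\chi_t)}\le1\pm v_t+o_t .$$
Since $1+v_t+o_t\le(1+v_t)e^{2o_t}$, equation (2) gives
$$\mathbb E_t\int W_t\,d\pi\le\int W_{t-1}(1+v_t)\,d\pi=\int W_{t-1}\,d\pi .$$
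Thus $\mathbb E\int W_T\,d\pi\le1$. Since $1-v_t+o_t\le e^{-v_t+o_t}$, the variable
$$W_T'=\exp\sum_{t=1}^T\{-\psi_1(B_t\chi_t)+v_t-o_t\}$$
also satisfies $\mathbb E\int W_T'\,d\pi\le1$. Set $g_t=v_t-3o_t$ and
$$\Xi=\int(W_TW_T')^{1/2}d\pi=\int\exp\Big(\frac12\sum_tg_t\Big)d\pi .$$
The $g_t$ are bounded, and Cauchy–Schwarz gives $\mathbb E\Xi\le1$. By the Donsker–Varadhan inequality, for all $Q$ simultaneously,
$$\int\sum_tg_t\,dQ\le2\,\mathrm{KL}(Q\|\pi)+2\log\Xi. \tag{6}$$

It remains to bound $g_t$ from below. Fix $t$ and $\theta$, and write
$$u=(|\psi_2(G(X^t))-\hat y_t|-a)_+,\qquad d=|\psi_2(G(X^t))-m_t|,\qquad d'=(d-a/4)_+ .$$
Then $|B_t|=\eta_au$ and $B_t(m_t-\hat y_t)\ge\eta_au(u+a-d)$. Lemma 1 therefore gives $v_t\ge\eta_au\{(u+a)/2-d\}$. Moreover, $\eta_a^{q-1}=a^{2-q}/300$, so
$$3o_t\le\tfrac14\eta_aa^{2-q}u^q\le\tfrac14\eta_au(u+a).$$
It follows that $g_t/\eta_a\ge u^2/4-ud'\ge u^2/8-2d'^2$. Since $|\hat y_t-m_t|\le u+d'+2a$,
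$$\ell_{2a}(\hat y_t-m_t)\le2u^2+2d'^2\le16g_t/\eta_a+34d'^2 .$$
Finally, $d'^2\le\ell_{a/4}(G(X^t)-m_t)$ because $|m_t|\le2$. Sum over $t$, integrate against $Q$ and apply (6). ∎

### B.2 HYPOTHESIS ERROR

**Proposition 3.** *Almost surely, for all $a,\tau$ in the grids of the prior, all $|S|=s$, all $h\in\mathcal H_S$ and all $\lambda>0$,*
$$\frac1T\sum_t\ell_{2a}(\hat y_t-m_t)\le\frac{68}T\sum_t(h(X^t)-\mu_t)^2+68\tau^2\lambda\Gamma_S(\lambda)e^{-a^2/(64s\tau^2)}+\frac{32\,\Omega}{\eta_aT}, \tag{7}$$
*where*
$$\Omega=\frac{\|h\|_S^2+1}{\tau^2}+\Gamma_S(\lambda)+2s\log\frac{ep}s+\log\frac3a+|\log\tau|+\log\Xi .$$

*Proof.* Fix the data. Let $\phi_t=(1,K_S(X^t,\cdot))\in\mathbb R\oplus\mathcal H_S$, and let $V$ be the span of $\phi_1,\dots,\phi_T$. On $V$, define
$$\hat L=\frac1T\sum_t\phi_t\otimes\phi_t,\qquad\Sigma=(I+\hat L/\lambda)^{-1}.$$
Then $\Gamma_S(\lambda)=-\log\det\Sigma$. Under $\pi$ conditioned on $(a,\tau,S)$, there is a vector $\mathbf w\sim N(0,\tau^2I_V)$ with $G(X^t)=\langle\mathbf w,\phi_t\rangle$ for all $t\le T$, almost surely.

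Obtain $Q$ by reweighting this conditional law by a function of $\mathbf w$, so that $\mathbf w\sim N(\bar h,\tau^2\Sigma)$. Here $\bar h$ is the projection of $(b,h)$ onto $V$. The conditioning contributes at most $2s\log(ep/s)+\log(3/a)+|\log\tau|$ to $\mathrm{KL}(Q\|\pi)$. The reweighting contributes
$$\tfrac12\big\{\|\bar h\|^2/\tau^2+\operatorname{tr}(\Sigma-I)-\log\det\Sigma\big\}\le(\|h\|_S^2+1)/\tau^2+\Gamma_S(\lambda).$$

Under $Q$, we have $G(X^t)-m_t=h(X^t)-\mu_t+N_t$, where $N_t\sim N(0,\tau^2n_t)$ and $n_t=\langle\phi_t,\Sigma\phi_t\rangle$. These variances satisfy
$$n_t\le s+1\le2s,\qquad\frac1T\sum_tn_t=\operatorname{tr}(\hat L\Sigma)\le\lambda\Gamma_S(\lambda),$$
where the last step uses $x/(1+x)\le\log(1+x)$.

If $\varphi$ is the $N(0,v)$ density, then $\varphi(x+y)\le\varphi(x)e^{-y^2/(2v)}$ for $x,y\ge0$. Hence $\int\ell_y\varphi\le ve^{-y^2/(2v)}$. Together with $\ell_y(x+x')\le2x^2+2\ell_y(x')$, this gives
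$$\int\ell_{a/4}(G(X^t)-m_t)\,dQ\le2(h(X^t)-\mu_t)^2+2\tau^2n_te^{-a^2/(64s\tau^2)}.$$
Insert these bounds into Proposition 2. ∎

### B.3 APPROXIMATION ERROR AND CHOICE OF SCALES

**Lemma 2.** *Under stationarity and Assumption 2, there is $C_0=C_0(\alpha,A)\ge1$ such that $\mathbb E\Gamma_S(\lambda)\le C_0s\lambda^{-\alpha}$ for all $|S|=s$ and $\lambda>0$.*

*Proof.* Positive semi-definite matrices satisfy $\det(I+P+P')\le\det(I+P)\det(I+P')$. So we may treat the kernels one at a time. The constant kernel contributes $\log(1+1/\lambda)\le\lambda^{-\alpha}/\alpha$.

The kernel $K_j$ contributes $\operatorname{tr}\log(I+\hat L_j/\lambda)$, where $\hat L_j=\frac1T\sum_tK_j(X_j^t,\cdot)\otimes K_j(X_j^t,\cdot)$. The operator $\mathbb E\hat L_j$ has the same nonzero eigenvalues as $L_j$. Let $(\mathbf e_i)$ be an orthonormal eigenbasis for it. Apply Jensen's inequality first to the spectral measures and then to the expectation:
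$$\mathbb E\operatorname{tr}\log(I+\hat L_j/\lambda)\le\sum_i\mathbb E\log(1+\langle\mathbf e_i,\hat L_j\mathbf e_i\rangle/\lambda)\le\sum_i\log(1+\zeta_i^j/\lambda).$$
For $\alpha=1$, the last sum is at most $\sum_i\zeta^j_i/\lambda\le1/\lambda$. For $\alpha<1$, it is at most $(A/\lambda)^\alpha\int_0^\infty\log(1+x^{-1/\alpha})\,dx$, and the integral is finite. ∎

**Proposition 4.** *Under the hypotheses of Theorem 1, with $C$ large enough,*
$$\frac1T\sum_{t=1}^T\mathbb E\,\ell_{\epsilon/8}(\hat y_t-m_t)\le\frac{\delta\epsilon^2}{256}.$$

*Proof.* Put
$$z=\frac{\zeta^{1-\alpha}}\delta,\qquad\Lambda=\log(1+z),\qquad\mathcal N=\frac{\delta\Lambda}\zeta=\zeta^{-\alpha}\frac\Lambda z,\qquad\beta=\frac{2^{-16}\alpha}{C_0}.$$
We have $\zeta\le\delta\epsilon^2$ and $\Lambda\ge\min\{1,z\}\log2$. Therefore
$$\mathcal N\ge\min\{\delta/\zeta,\zeta^{-\alpha}\}\log2\ge\epsilon^{-2\alpha}\log2. \tag{8}$$
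Take $S$ and $h$ from Assumption 3 at the level $\beta^{1/(2r)}\zeta$. Choose grid points $a,\tau$ and a number $\lambda$ with
$$\frac\epsilon{32}<a\le\frac\epsilon{16},\qquad\frac{\beta\epsilon^2}{4s\Lambda}<\tau^2\le\frac{\beta\epsilon^2}{s\Lambda},\qquad\lambda=\mathcal N^{-1/\alpha}.$$
Since $\ell_{\epsilon/8}\le\ell_{2a}$, it suffices to bound the expectations of the three terms in (7).

*First term.* Its expectation is $68\|h-f^*\|^2_{L_2(\rho)}\le68\beta\delta\epsilon^2\le68\cdot2^{-16}\delta\epsilon^2$.

*Second term.* We have $a^2/(64s\tau^2)\ge\Lambda/(2^{16}\beta)\ge\Lambda/\alpha$. By Lemma 2, the expectation is at most
$$68\beta C_0\epsilon^2\frac{\mathcal N^{1-1/\alpha}}{\Lambda}e^{-\Lambda/\alpha}=68\beta C_0\delta\epsilon^2\Big(\frac{z}{\Lambda e^{\Lambda}}\Big)^{1/\alpha}\le68\cdot2^{-16}\delta\epsilon^2,$$
because $z=e^\Lambda-1\le\Lambda e^\Lambda$.

*Third term.* We bound the parts of $\Omega$ in turn.

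- Since $\delta\epsilon^2/\zeta=R^2\zeta^{2r-1}\ge1$, Assumption 3 gives $\|h\|_S^2+1\lesssim\delta\epsilon^2/\zeta$. Hence $(\|h\|_S^2+1)/\tau^2\lesssim s\mathcal N$.
- Lemma 2 gives $\mathbb E\Gamma_S(\lambda)\le C_0s\mathcal N$.
- Inequality (8) gives $\log(3/a)\lesssim\mathcal N$, and Jensen's inequality gives $\mathbb E\log\Xi\le0$.
- If $\tau\le1$, then $|\log\tau|\le\tau^{-2}\lesssim s\mathcal N$.
- If $\tau>1$, then $\Lambda<\beta$, so $z<1$ and $\Lambda\ge z\log2\ge\zeta\log2$. Thus $\tau^2\le1/\zeta$ and $\mathcal N\ge\zeta^{-\alpha}\log2$, which give $\log\tau\lesssim\mathcal N$.

The third term therefore has expectation
$$\lesssim\frac{\epsilon^{2-\gamma}s\{\mathcal N+\log(ep/s)\}}T\le\delta\epsilon^2\,\frac{\mathsf T(\epsilon,\delta)}T .$$
For large $C$, it is at most $\delta\epsilon^2/1024$. The three bounds sum to less than $\delta\epsilon^2/256$. ∎

### B.4 OFFSET ERROR

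**Lemma 3.** *For every integer $k\ge1$, with probability at least $1-4e^{-k}$,*
$$|\hat b-b|\le2w_k+\frac1T\sum_t|\hat y_t-m_t| .$$

*Proof.* Only Case I needs proof. The last interval in Step C lies in $[-6,6]$, so $|\hat b-b|\le7$. This settles $k>T$.

Let $k\le T$. The variables $V_t=b-\xi^t$ are i.i.d., with mean $b$ and $\mathbb E|V_t|^{1+c}\le4$. Let $M_i^0$ and $\hat b^0$ be the results of Step C when $V_t$ replaces $\hat y_t-Y^t=V_t+(\hat y_t-m_t)$.

The projection of a point onto an interval is the median of the point and the two endpoints. The median is 1-Lipschitz in the maximum norm. By induction over the projections,
$$|\hat b-\hat b^0|\le\max_i|M_i-M_i^0|\le\frac1T\sum_t|\hat y_t-m_t| .$$

By (5) with $\nu=1+c$,
$$\mathbb E\exp\{\pm T(M_i^0-b)/\sigma_i\}\le\exp(4T\sigma_i^{-1-c})=e^{4i}.$$
Since $w_i=5i\sigma_i/T$, this gives $\mathbb P(|M_i^0-b|>w_i)\le2e^{-i}$. So, with probability at least $1-4e^{-k}$, every interval $[M_i^0-w_i,M_i^0+w_i]$ with $k\le i\le T$ contains $b$. On this event the $k$th iterate is within $2w_k$ of $b$, and later projections do not increase its distance from $b$. ∎

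**Proof of Theorem 1.** Put $U=\bar f(X^{T+1})-f^*(X^{T+1})-b$. By stationarity, $(Z^{T-k+1},\dots,Z^T,X^{T+1})$ has the same law as $(Z^1,\dots,Z^k,X^{k+1})$. Convexity and Proposition 4 give
$$\mathbb E\ell_{\epsilon/8}(U)\le\frac1T\sum_{t=1}^T\mathbb E\ell_{\epsilon/8}(\hat y_t-m_t)\le\frac{\delta\epsilon^2}{256}.$$
Let $\mathcal A$ be generated either by $Z^1,\dots,Z^T$, or by these together with $X^{T+1}$. The conditional Minkowski inequality gives
$$(\mathbb E[U^2\mid\mathcal A])^{1/2}\le\epsilon/8+(\mathbb E[\ell_{\epsilon/8}(U)\mid\mathcal A])^{1/2}.$$
By Markov's inequality, the right side is at most $\epsilon/4$ with probability at least $1-\delta/4$. In the same way, with probability at least $1-\delta/4$,
$$\frac1T\sum_t|\hat y_t-m_t|\le\frac\epsilon8+\Big(\frac1T\sum_t\ell_{\epsilon/8}(\hat y_t-m_t)\Big)^{1/2}\le\frac\epsilon4 .$$
Apply Lemma 3 with $k=\lceil\log(8/\delta)\rceil$, so that it fails with probability at most $\delta/2$. For large $C$, the last term of (4) ensures $2w_k\le\epsilon/2$.

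All three events hold with probability at least $1-\delta$, and on them $|\hat b-b|\le3\epsilon/4$. Now $\hat f(X^{T+1})-f^*(X^{T+1})=U+b-\hat b$, and $\hat b$ is $\mathcal A$-measurable. So the conditional $L_2$ norm of this error is at most $\epsilon$. The two choices of $\mathcal A$ give the two claims. ∎

## C PROOF OF THEOREM 2

Let $(\mathbf e_i)_{i\in\mathbb Z}$ be orthonormal. For every coordinate we use
$$K(x,x')=\langle\phi(x),\phi(x')\rangle,\qquad\phi(x)=\sin(2\pi x)\,\mathbf e_{\lfloor x\rfloor}.$$
The map $\phi$ is continuous, vanishes at the integers, and takes every value $u\mathbf e_i$ with $|u|\le1$. In all processes below, $X^{T+1}$ is a function of $X^T$, so the two error criteria coincide. It suffices to prove the theorem separately for each of the three terms of (4).

We need response laws $P_0$ and $P_1$ with means $0$ and $3\epsilon$. In Case I, take normal laws of variance one.

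In Case M, put $v=(6\epsilon)^{(1+c)/c}\le1/4$. Both laws give mass $1-v$ to zero. The law $P_1$ gives mass $v$ to $3\epsilon/v$, and $P_0$ gives mass $v/2$ to each of $\pm3\epsilon/v$. Both have $L_{1+c}$ norm $1/2$, so after centering the norm is at most one.

In either case the innovations satisfy Assumption 1. The divergence $\mathrm{KL}(P_1\|P_0)$ equals $9\epsilon^2/2$ in Case I and $v\log2$ in Case M, so
$$\mathrm{KL}(P_1\|P_0)\le(6\epsilon)^\gamma. \tag{9}$$

**Lemma 4.** *Let $\rho$ be uniform on distinct points $x_1,\dots,x_N$ and satisfy Assumption 2. Let $D\le N$ and $\vartheta\in(0,1/2]$ satisfy $\vartheta D\ge32\delta N$. Suppose that, for every $\omega\in\{0,1\}^D$ with at most $\lceil2\vartheta D\rceil$ ones, some $f_\omega$ satisfying Assumption 3 equals $3\epsilon\omega_i$ at $x_i$ for $i\le D$ and vanishes at the other $x_i$. If*
$$1\le T\le\frac{N\log(1/\vartheta)}{2(6\epsilon)^\gamma},$$
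*then every estimator has $\mathbb P(\mathcal E(\hat f)>\epsilon)\ge2\delta$ for some stationary process satisfying Assumptions 1–3.*

*Proof.* Let $X^t$ run cyclically through $x_1,\dots,x_N$ from a uniform starting point. Given the inputs, draw the responses independently, using $P_{\omega_i}$ at $x_i$ for $i\le D$ and $P_0$ elsewhere. This process is stationary and has regression function $f_\omega$.

Draw the $\omega_i$ independently from Bernoulli($\vartheta$). Condition on $X^{T+1}=x_i$, where $i\le D$, and on all bits other than $\omega_i$. The sample contains $\lfloor T/N\rfloor$ visits to $x_i$. By (9), its laws $\mathbb P_1,\mathbb P_0$ under $\omega_i=1,0$ satisfy $\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le\frac12\log(1/\vartheta)$.

Let $E=\{\hat f(x_i)>3\epsilon/2\}$. The conditional probability of an error above $\epsilon$ is at least
$$\vartheta\,\mathbb P_1(E^c)+(1-\vartheta)\,\mathbb P_0(E)\ge\vartheta/8 .$$
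The last inequality is clear if $\mathbb P_1(E)\le1/2$. Otherwise, data processing gives $\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\ge\frac12\log(1/\mathbb P_0(E))-\log2$, and so $\mathbb P_0(E)\ge\vartheta/4$.

By Markov's inequality, with probability at least $1/2$ the other bits contain fewer than $\lceil2\vartheta D\rceil$ ones. In that event both values of $\omega_i$ give admissible processes. Summing over $i$, the probability that $\omega$ is admissible and the error exceeds $\epsilon$ is at least
$$\frac DN\cdot\frac12\cdot\frac\vartheta8\ge2\delta .$$
Some admissible $\omega$ therefore has error probability at least $2\delta$. ∎

In both uses of Lemma 4, the points $x_{D+1},\dots,x_N$ are distinct integer vectors, at which all features vanish.

**The first term of (4).** Let $k=\lfloor\log_2(\lfloor p/s\rfloor+1)\rfloor$. Then $s(2^k-1)\le p$ and $3k\ge\log(ep/s)$. Index $s(2^k-1)$ of the coordinates by pairs $(\mathbf v,u)$, with $\mathbf v\in\{0,1\}^k\setminus\{0\}$ and $1\le u\le s$.

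Define $D=sk$ distinct points $x_{i,u}$, for $i\le k$ and $u\le s$, as follows. Coordinate $(\mathbf v,u)$ of $x_{i,u}$ equals $\mathbf v_i/4$, and all its other coordinates are zero. Take $N=\lfloor D/(64\delta)\rfloor\ge D$ and $\vartheta=1/2$. Every $L_j$ has rank at most one, so Assumption 2 holds.

For $\omega\in\{0,1\}^{k\times s}$ with columns $\omega^u$, set
$$f_\omega(x)=3\epsilon\sum_{u:\,\omega^u\ne0}\sin\big(2\pi x_{(\omega^u,u)}\big).$$
This function has the required values and uses at most $s$ coordinates. Its squared norm is at most $9s\epsilon^2\le R^2$, so Assumption 3 holds with $h=f_\omega$. Lemma 4 applies for $T$ up to a constant multiple of $s\log(ep/s)/(\delta\epsilon^\gamma)$.

**The second term of (4).** Let $C_1=3456^{1/(2r)}$ and $\zeta'=C_1\zeta$. If $\zeta'>1$, then
$$\zeta^{-1}\log(1+\zeta^{1-\alpha}/\delta)\le\zeta^{-\alpha}/\delta\le C_1/\delta,$$
and the first construction suffices. Assume now that $\zeta'\le1$. Let $s'\in(s/2,s]$ be a power of two, and let $H$ be a Hadamard matrix of order $s'$. Set
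$$k=\lfloor\zeta'^{-\alpha}\rfloor,\quad y=\frac k{64\delta},\quad m=\lfloor\min\{1/\zeta',y\}\rfloor,\quad D=s'k,\quad N=s'm,\quad\vartheta=\frac m{2y}.$$
Then $1\le k\le m$, $m\zeta'\le1$, $\vartheta\le1/2$ and $\vartheta D=32\delta N$.

For $i\le k$ and $u\le s'$, choose $x_{i,u}$ so that its $j$th coordinate has feature $H_{uj}\sqrt{m\zeta'}\,\mathbf e_i$ for $j\le s'$, and its other coordinates are zero. For $j\le s'$, the operator $L_j$ has exactly $k$ nonzero eigenvalues, all equal to $\zeta'\le k^{-1/\alpha}$. So Assumption 2 holds.

Let $S=\{1,\dots,s\}$. The rows of $H$ are orthogonal, so the Gram matrix of $K_S$ on these $D$ points is $N\zeta'I$. Hence
$$f_\omega=\frac{3\epsilon}{N\zeta'}\sum_{i,u}\omega_{i,u}K_S(x_{i,u},\cdot)$$
has the required values, and $\|f_\omega\|_S^2=\|f_\omega\|^2_{L_2(\rho)}/\zeta'$.

The relevant $\omega$ have at most $64\delta N+1$ ones. Also $1/N\le1/m\le2\zeta'+128\delta$. Therefore
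$$\|f_\omega\|^2_{L_2(\rho)}\le9\epsilon^2(64\delta+1/N)\le1728\,\delta\epsilon^2+18\epsilon^2\zeta'\le R^2\zeta'^{2r}.$$
The last step uses $1728\,\delta\epsilon^2=R^2\zeta'^{2r}/2$, $18\epsilon^2\le1/2$ and $\zeta'\le R^2\zeta'^{2r}$. With the better of $h=0$ and $h=f_\omega$, the left side in Assumption 3 is at most $R^2\zeta'^{2r}\min\{1,\lambda/\zeta'\}\le R^2\lambda^{2r}$. So Lemma 4 applies.

It remains to bound $N\log(1/\vartheta)$ from below. Let $\Phi(x,y)=x\log(1+y/x)$. This function is increasing in each argument and homogeneous of degree one. It also satisfies $\Phi(x,y)\le y=\Phi(y,y)/\log2$. Since $\frac12\min\{1/\zeta',y\}\le m\le y$,
$$N\log\frac1\vartheta=s'm\log\frac{2y}m\ge s'\Phi(m,y)\ge\frac{s'\log2}2\,\Phi\Big(\frac1{\zeta'},y\Big).$$
Finally, $y\ge\zeta^{-\alpha}/(128C_1\delta)$, so
$$N\log\frac1\vartheta\gtrsim s\,\Phi\Big(\frac1\zeta,\frac{\zeta^{-\alpha}}\delta\Big)=\frac s\zeta\log\Big(1+\frac{\zeta^{1-\alpha}}\delta\Big).$$
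This gives the second term.

**The third term of (4).** Let $X^t=(1/4,0,\dots,0)$ for all $t$. In one model, $f^*=0$ and $Y^t=0$. In the other, $f^*(x)=3\epsilon\sin(2\pi x_1)$, and the $Y^t$ are i.i.d. with the two-point law $P_1$ constructed for Case M. Both models satisfy Assumptions 1–3. Their innovations are i.i.d. and the input is constant, so they belong to both cases.

In the second model, all responses vanish with probability $(1-v)^T\ge e^{-2vT}$. On that sample, no estimate is within $\epsilon$ of both $0$ and $3\epsilon$. The two error probabilities therefore sum to at least $e^{-2vT}$. This exceeds $2\delta$ when $T<\log(1/(2\delta))/(2v)$, which gives the third term. ∎

## D PROOF OF THEOREM 3

With probability at least $1-\delta$, we have $\Xi\le2/\delta$ and the conclusion of Lemma 3 for $k=\lceil\log(8/\delta)\rceil$. Work on this event, and fix $S$, $f$ and $\lambda$. We claim that
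$$\frac1T\sum_t(\hat y_t-m_t)^2\lesssim\frac1T\sum_t(f(X^t)-\mu_t)^2+R^2\lambda+(J/T)^{2/\gamma}. \tag{10}$$

If $J>T$, this follows from $|\hat y_t-m_t|\le4$. Otherwise $1\le J\le T$, and we apply Proposition 3 with $h=f$ and grid points satisfying
$$\tfrac14(J/T)^{1/\gamma}<a\le\tfrac12(J/T)^{1/\gamma},\qquad R^2/(4J)<\tau^2\le R^2/J .$$
These data-dependent choices are allowed because (7) holds for all parameters simultaneously. The second term of (7) is at most $68R^2\lambda$. Also $\Omega\lesssim J$, so the third term is $\lesssim a^{2-\gamma}J/T\lesssim(J/T)^{2/\gamma}$. The inequality $u^2\le8a^2+2\ell_{2a}(u)$ now proves (10).

Put $\tilde y_t=\hat y_t-\hat b$, so that
$$\tilde y_t-f(X^t)=(\hat y_t-m_t)+(b-\hat b)+(\mu_t-f(X^t)).$$
By (10) and Lemma 3, $\frac1T\sum_t(\tilde y_t-f(X^t))^2$ is at most a constant times the expression in braces in Theorem 3. Since $f\in\mathcal B$, the definition of $\tilde f$ and the triangle inequality give
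$$\|\tilde f-f\|_T^2\le\frac4T\sum_t(\tilde y_t-f(X^t))^2 .$$
The theorem follows from $\|\tilde f-f\|^2_{L_2(\rho^{T+1})}\le\operatorname{disc}+2\|\tilde f-f\|_T^2$. ∎
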